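# A Short Pathwise Convergence Proof for Adaptive Variance-Reduced Stochastic Sequential (Quadratic Constrained) Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short deterministic proof of global KKT convergence for the AVR-SS(QC)QP method of Tiwari and Ansary, and we correct the statement of their theorem. As printed, with the one-sided directional derivative in the Armijo test, the theorem is false: a one-dimensional example meets all its hypotheses and converges to a non-KKT point. If the test uses the customary linearized change of the constraint violation instead, the full conclusion holds under fewer hypotheses and for arbitrary mini-batches. For the unmodified test, the same proof applies whenever the gap between these two quantities tends to zero. Under the original hypotheses this condition is also necessary, so the proof covers every run on which the printed conclusion is true. No expectation, supermartingale theorem, or lower bound on the step lengths is needed.

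## 1 Introduction

Many learning problems minimize a large finite sum under deterministic nonlinear constraints. Sequential quadratic programming (SQP) with an exact penalty is a classical approach to such constraints [1, 2], and its quadratically constrained variant (SQCQP) also retains their curvature [3, 4]. Stochastic SQP methods have been developed for equality constraints [5] and combined with variance reduction [6].

Tiwari and Ansary [7] recently proposed AVR-SS(QC)QP, which switches between SQP and SQCQP models and uses the SARAH/SPIDER gradient estimator [8, 9]. Their main result, the global KKT convergence theorem [7, Theorem 4.4], asserts that the KKT residual tends to zero almost surely. Its proof combines conditional variance estimates, a regularity argument for the multipliers, a coupled Lyapunov function, the Robbins–Siegmund theorem, and a uniform lower bound on the step lengths.

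The closest later analysis is the same authors' treatment of a related method [10]. It telescopes the merit function pathwise and bounds the residual by the direction and the gradient error [10, Lemmas 4.1 and 4.3]. We use both steps. That analysis still controls the gradient error in expectation, and it assumes a lower bound on the step lengths to obtain convergence of the whole residual sequence. It also notes that sign changes of the linearized constraints obstruct such a bound [10, Lemma 4.4 and Remark 4.1].

We show that this obstruction makes [7, Theorem 4.4] false as printed, so only a corrected statement can be proved. Our proof starts from the accepted displacements, which are square summable. The SPIDER error is bounded by the last few displacements. The last rejected trial step is a fixed multiple of the accepted one, and its rejection bounds the search direction.

The individual tools are not new. Examining the last rejected step is standard for the Armijo rule [11], and so is using the linearized change in place of the directional derivative (see [2, 12]). Bounding a gradient error by the movement within an epoch is familiar from shuffled methods (see, e.g., [13]). Our example is an instance of jamming, a phenomenon long known for constrained descent methods [14].

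The contributions are the following.

- We prove the corrected theorem from two short lemmas. Unbiased sampling, strong regularity, multiplier consistency, and second-order sufficiency are not used.
- We show that our condition for the unmodified method is necessary as well as sufficient. Eventual SQP selection is obtained along the way.
- We give an explicit counterexample to the printed statement.

Section 2 fixes the notation, and Section 3 describes the method. Section 4 contains the convergence analysis, whose main proof occupies Sections 4.1 and 4.2. Section 5 presents the counterexample, and Section 6 concludes.

## 2 Preliminaries

The problem is

$$
(P):\qquad \min_{x\in\mathbb R^n}\ F(x)=\frac1N\sum_{r=1}^N F_r(x)\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
$$

where $h:\mathbb R^n\to\mathbb R^m$ and $c:\mathbb R^n\to\mathbb R^p$. Write $a=(h,c)$, let $J$ be its Jacobian, and collect the multipliers in $\nu=(\lambda,\mu)$. Unmarked norms are Euclidean. The KKT residual is

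$$
R(x,\nu)=\big(\nabla F(x)+J(x)^\top\nu,\ \ h(x),\ \ c(x)^+,\ \ \mu\odot c(x)\big).
$$

Thus $(x,\nu)$ is a KKT point exactly when $R(x,\nu)=0$ and $\mu\ge0$. The constraint violation is

$$
V(x)=P(a(x)),\qquad P(y,z)=\|y\|_1+\|z^+\|_1 .
$$

The function $P$ is convex and $1$-Lipschitz for the $\ell_1$ norm.

Let $F_{\mathcal B}$ be the average of the $F_r$ over a nonempty mini-batch $\mathcal B$. The SPIDER estimator with period $q\ge1$ is

$$
g^k=\begin{cases}\nabla F(x^k),& k\bmod q=0,\\
g^{k-1}+\nabla F_{\mathcal B_k}(x^k)-\nabla F_{\mathcal B_k}(x^{k-1}),&\text{otherwise}.\end{cases}\tag{1}
$$

Its error is $e^k=g^k-\nabla F(x^k)$. The mini-batches may be chosen in any way.

### 2.1 Local SQP and SQCQP models

Both subproblems have the form

$$
\min_d\ (g^k)^\top d+\tfrac12d^\top Q^kd\quad\text{s.t.}\quad
\widehat a^k(d):=a(x^k)+J(x^k)d+T_k(d)\in\{0\}^m\times(-\infty,0]^p.\tag{2}
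$$

For SQP, $Q^k=B^k$ and $T_k=0$. For SQCQP, $Q^k=G^k$ and $T_k(d)_i=\frac12d^\top\nabla^2a_i(x^k)d$. The positive definite matrices $B^k$ and $G^k$ come from safeguarded damped BFGS updates, based on differences of the estimated Lagrangian and objective gradients, respectively.

## 3 The AVR-SS(QC)QP method

### 3.1 RCMCI-based adaptive switching

Iteration $k$ begins by computing the SQP minimizer $p^k$, called the probe. The relative constraint-model curvature indicator (RCMCI) and its smoothed version are

$$
\eta_k=\max_i\frac{|(p^k)^\top\nabla^2a_i(x^k)p^k|}{2\,\omega_{i,k}},\qquad
\bar\eta_k=\beta_\eta\bar\eta_{k-1}+(1-\beta_\eta)\eta_k,
$$

with $\bar\eta_{-1}=0$ and $0\le\beta_\eta<1$. About the scales $\omega_{i,k}$ we need only that they are at least a constant $\epsilon_s>0$.

Given $0<\eta_{\rm low}<\eta_{\rm high}$, the method selects SQP if $\bar\eta_k\le\eta_{\rm low}$ and SQCQP if $\bar\eta_k\ge\eta_{\rm high}$. Otherwise it keeps its previous selection.

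### 3.2 Direction Safeguard and Merit-Function Globalization

The merit function is $\Phi(x;\rho)=F(x)+\rho V(x)$. Its predicted slope along a direction $d^k$ is $D_k=(g^k)^\top d^k+\rho_kv_k$, where $v_k$ is given by one of two rules:

$$
\text{(D)}\quad v_k=V'(x^k;d^k),\qquad\qquad
\text{(L)}\quad v_k=P\big(a(x^k)+J(x^k)d^k\big)-V(x^k).
$$

Rule (D), the one-sided directional derivative, is the rule of [7]. Rule (L), the linearized change, needs no additional function evaluations.

If an SQCQP candidate has $D_k\ge0$ and $v_k\ge0$, the probe replaces it. The penalty is then multiplied by $\gamma_\rho>1$ until $D_k<0$. From now on, $d^k$, $\rho_k$, $Q^k$, and $T_k$ refer to the final choices of iteration $k$. The subproblem multiplier becomes $\nu^{k+1}$, so

$$
\begin{gathered}
g^k+Q^kd^k+\big(J(x^k)+T_k'(d^k)\big)^\top\nu^{k+1}=0,\\
P\big(\widehat a^k(d^k)\big)=0,\qquad \nu^{k+1}\odot\widehat a^k(d^k)=0,\qquad\mu^{k+1}\ge0 .
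\end{gathered}\tag{3}
$$

For fixed $\sigma,\beta\in(0,1)$, the step length $\alpha_k$ is the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$
\Phi(x^k+\alpha d^k;\rho_k)\le\Phi(x^k;\rho_k)+\sigma\alpha D_k.\tag{4}
$$

Set $s^k=\alpha_kd^k$ and $x^{k+1}=x^k+s^k$. Finally, the penalty is multiplied by $\gamma_\rho$ if $\rho_k<\gamma_\rho\max\{1,\|\nu^{k+1}\|_\infty\}$. It never decreases.

We treat both rules at once through the *linearization gap*

$$
\Gamma_k=P\big(a(x^k)+J(x^k)d^k\big)-V(x^k)-v_k .\tag{5}
$$

Under (L), $\Gamma_k=0$. Since $V'(x;d)=P'(a(x);J(x)d)$ and $P$ is convex and $1$-Lipschitz, both rules give

$$
0\le\Gamma_k\le2\|J(x^k)d^k\|_1.\tag{6}
$$

**Remark 3.1 (The inner loops).** Under either rule, the penalty loop is finite when $d^k\ne0$. A retained SQCQP candidate has $D_k<0$ or $v_k<0$. The probe has $v_k\le-V(x^k)$, which settles the case $V(x^k)>0$. If $V(x^k)=0$, comparison with the feasible direction $0$ gives $(g^k)^\top p^k<0$, and hence $D_k<0$.

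For the line search, [7] assumes the accuracy condition

$$
\|e^k\|\,\|d^k\|\le\vartheta(-D_k),\qquad 0\le\vartheta<1-\sigma.\tag{7}
$$

Under either rule, (7) bounds the directional derivative of $\Phi(\cdot\,;\rho_k)$ along $d^k$ by $(1-\vartheta)D_k<\sigma D_k$, so backtracking terminates. We make no other use of (7).

## 4 Convergence Analysis

As in the analysis of [7], the subproblems are solved exactly and the method generates an infinite sequence. Fix one such run. All constants and indices may depend on it.

**Assumption 1 (Smoothness and compactness).** The iterates lie in a compact subset $\mathcal X$ of an open set $\mathcal N$. On $\mathcal N$, the functions $F_r,h,c$ are $C^2$, each $\nabla F_r$ is $L_F$-Lipschitz, $\|\nabla^2h_i\|\le M_h$, and $\|\nabla^2c_j\|\le M_c$.

**Assumption 2 (Spectral bounds).** For large $k$, $\underline bI\preceq B^k\preceq\overline bI$ and $\underline gI\preceq G^k\preceq\overline gI$, where $\underline b,\underline g>0$.

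**Assumption 3 (Stabilized tail).** There are $\bar\rho,\kappa>0$ such that, for large $k$,

$$
\rho_k=\bar\rho,\qquad D_k\le-\kappa\|d^k\|^2.\tag{8}
$$

All three are hypotheses of [7, Theorem 4.4]. Our first two are Assumptions 1, 3, and 4 there. That theorem also adopts the hypotheses of the Lyapunov theorem [7, Theorem 4.3]. These explicitly posit an eventually constant penalty, condition (7), and the descent inequality (12) below, and therefore contain (8). Section 4.4 derives (8) from the underlying conditions, although the main proof does not need this.

Write $\Phi=\Phi(\cdot\,;\bar\rho)$, $R^k=R(x^k,\nu^k)$, and $C_q=\frac12(mM_h+pM_c)$.

### 4.1 SPIDER Estimator Consistency

**Lemma 4.1 (Displacements and errors).** *Under Assumptions 1 and 3, $\sum_k\|s^k\|^2<\infty$ and $\sum_k\|e^k\|^2<\infty$.*

*Proof.* By (4), (8), and $\alpha_k\le1$, for large $k$ we have

$$
\sigma\kappa\|s^k\|^2\le\sigma\kappa\alpha_k\|d^k\|^2\le\Phi(x^k)-\Phi(x^{k+1}).
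$$

Since $\Phi$ is bounded on $\mathcal X$, summation proves the first claim.

By (1), $e^k=0$ when $q$ divides $k$, and $\|e^k\|\le\|e^{k-1}\|+2L_F\|s^{k-1}\|$ otherwise. Hence

$$
\|e^k\|\le2L_F\sum_{j=1}^{q-1}\|s^{k-j}\|,\qquad k\ge q.
$$

The right-hand side is a finite sum of square-summable sequences. ∎

### 4.2 Global KKT Convergence

**Lemma 4.2 (Direction bound).** *Under Assumptions 1 and 3, there is a constant $C$ such that, for large $k$,*

$$
\|d^k\|^2\le C\big(\|s^k\|^2+\|e^k\|^2+\Gamma_k\big).\tag{9}
$$

*Proof.* If $\alpha_k=1$, then $d^k=s^k$. Otherwise $t=\alpha_k/\beta\le1$ was rejected. Since $td^k=s^k/\beta\to0$, the segment from $x^k$ to $x^k+td^k$ lies in $\mathcal N$ for large $k$. Taylor's theorem, the convexity of $P$, and (5) give

$$
\begin{aligned}
F(x^k+td^k)&\le F(x^k)+t(g^k)^\top d^k+t\|e^k\|\|d^k\|+\tfrac12L_Ft^2\|d^k\|^2,\\
V(x^k+td^k)&\le P\big(a(x^k)+tJ(x^k)d^k\big)+C_qt^2\|d^k\|^2\\
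&\le V(x^k)+t(v_k+\Gamma_k)+C_qt^2\|d^k\|^2 .
\end{aligned}
$$

Put $C_\Phi=\frac12L_F+\bar\rho C_q$. Because $t$ violates (4),

$$
\sigma D_k<\frac{\Phi(x^k+td^k)-\Phi(x^k)}{t}\le D_k+\bar\rho\,\Gamma_k+\|e^k\|\|d^k\|+C_\Phi t\|d^k\|^2 .
$$

Using (8) and $t\|d^k\|=\|s^k\|/\beta$, we obtain

$$
(1-\sigma)\kappa\|d^k\|^2\le\bar\rho\,\Gamma_k+\Big(\|e^k\|+\frac{C_\Phi}{\beta}\|s^k\|\Big)\|d^k\|.
$$

Young's inequality applied to the last product gives (9). ∎

**Theorem 4.1 (Global KKT convergence).** *Let Assumptions 1–3 hold. Suppose that rule (L) is used, or that rule (D) is used and $\Gamma_k\to0$. Then*

$$
\boxed{\ \|R(x^k,\nu^k)\|\longrightarrow0.\ }
$$

*The sequence $(x^k,\nu^k)$ is bounded, and each of its accumulation points is a KKT point. Under rule (L), moreover, $\sum_k\|R^k\|^2<\infty$.*

*Proof.* Lemmas 4.1 and 4.2 give $e^k\to0$ and $d^k\to0$. Since the penalty is eventually constant, its post-step update is eventually inactive. Thus, for large $k$,

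$$
\|\nu^{k+1}\|_\infty\le\bar\rho/\gamma_\rho .\tag{10}
$$

By (3), the first block of $R(x^k,\nu^{k+1})$ equals

$$
-e^k-Q^kd^k-T_k'(d^k)^\top\nu^{k+1}=O(\|e^k\|+\|d^k\|).
$$

Again by (3), the other blocks vanish if $a(x^k)$ is replaced by $\widehat a^k(d^k)$. These two vectors differ by $O(\|d^k\|)$, so those blocks are $O(\|d^k\|)$. By Assumption 1 and (10), moving from $x^k$ to $x^{k+1}$ changes the residual by $O(\|s^k\|)$, and $\|s^k\|\le\|d^k\|$. Therefore

$$
\|R^{k+1}\|=O(\|e^k\|+\|d^k\|)\longrightarrow0.\tag{11}
$$

Boundedness follows from Assumption 1 and (10). Accumulation points are KKT points because $R$ is continuous and $\mu^{k+1}\ge0$. Under (L), $\Gamma_k=0$, so Lemma 4.1, (9), and (11) give square summability. ∎

The theorem holds run by run. In particular, its conclusion holds almost surely whenever its hypotheses do.

**Remark 4.1 (When the gap vanishes under (D)).** For an SQP direction, direct evaluation of (5) gives

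$$
\Gamma_k=\sum_{j:\ c_j(x^k)>0}\big|c_j(x^k)+\nabla c_j(x^k)^\top d^k\big|.
$$

This is zero whenever every violated inequality is active in the subproblem. For either model, the step-length hypothesis $\inf_k\alpha_k>0$ of [10, Corollary 4.1] also implies $\Gamma_k\to0$, by Lemma 4.1 and (6).

### 4.3 Eventual SQP Selection

The next result shows that the condition $\Gamma_k\to0$ cannot be weakened. Its linear independence hypothesis is part of [7, Assumption 5].

**Theorem 4.2 (Necessity and eventual SQP selection).** *Let Assumptions 1–3 hold, and let the active constraint gradients be linearly independent at each feasible accumulation point of $(x^k)$. Then $R^k\to0$ if and only if $\Gamma_k\to0$. In that case, SQP is selected for all large $k$.*

*Proof.* Sufficiency is Theorem 4.1. Suppose that $R^k\to0$, and consider any subsequence along which $x^k$ converges, say to $x^\star$. This point is feasible.

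Let $I$ index the equalities and the inequalities active at $x^\star$. By linear independence, the least-norm solution $w^k$ of $a_I(x^k)+J_I(x^k)w=0$ exists for large $k$ and tends to zero. The remaining inequalities are strict at $x^\star$, so $w^k$ is eventually feasible for the SQP subproblem. Since $g^k$ and $B^k$ are bounded, optimality of $p^k$ gives

$$
(g^k)^\top p^k+\tfrac12\underline b\|p^k\|^2\le(g^k)^\top w^k+\tfrac12(w^k)^\top B^kw^k=o(1).
$$

Feasibility of $p^k$ gives $(\nu^k)^\top(a(x^k)+J(x^k)p^k)\le0$. Also $(\nu^k)^\top a(x^k)\to0$, by $R^k\to0$ and (10). Adding the two inequalities yields

$$
\big(g^k+J(x^k)^\top\nu^k\big)^\top p^k+\tfrac12\underline b\|p^k\|^2\le o(1).
$$

The vector in parentheses tends to zero, because $R^k\to0$ and $e^k\to0$. Hence $p^k\to0$ along the subsequence. By compactness of $\mathcal X$, this holds along the whole sequence.

Now $\eta_k\le C_q\|p^k\|^2/\epsilon_s\to0$, so $\bar\eta_k=(1-\beta_\eta)\sum_{j\le k}\beta_\eta^{k-j}\eta_j\to0$. Thus SQP is eventually selected and $d^k=p^k\to0$. Finally, (6) gives $\Gamma_k\to0$. ∎

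### 4.4 Conditions for a Stabilized Tail

For completeness, we verify under both rules that the conditions imposed in [7, Theorem 4.2 and Lemma 4.7] yield Assumption 3. The arguments are essentially those of [7].

**Proposition 4.1 (Penalty stabilization and uniform descent).** *Let Assumptions 1 and 2 hold.*

*(i) The penalty is eventually constant if and only if $(\nu^k)$ is bounded and, for some $\rho_{\rm des}$ and all large $k$, the inner loop increases only penalty values below $\rho_{\rm des}$.*

*(ii) If $\rho_k=\bar\rho$ eventually and $\kappa_Q:=\underline g-(1+\gamma_\rho^{-1})\bar\rho\,C_q>0$, then, for large $k$,*

$$
D_k\le-\min\{\underline b,\kappa_Q\}\|d^k\|^2-(1-\gamma_\rho^{-1})\bar\rho\,V(x^k).\tag{12}
$$

*Proof.* (i) Under the stated conditions, every late increase starts below a fixed bound and multiplies the penalty by $\gamma_\rho>1$. So there are finitely many increases. Conversely, an eventually constant penalty gives (10), and the condition on the inner loop is then vacuous.

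(ii) Drop the iteration indices. Multiply the stationarity equation in (3) by $d$, and use $T'(d)d=2T(d)$ and $\nu^\top\widehat a(d)=0$. This gives

$$
g^\top d=-d^\top Qd+\nu^\top a(x)-\nu^\top T(d).
$$

Here $\nu^\top a(x)\le\|\nu\|_\infty V(x)$. Moreover, $\Gamma\ge0$ and $P(\widehat a(d))=0$ imply $v\le\|T(d)\|_1-V(x)$. Hence

$$
D\le-d^\top Qd+(\bar\rho+\|\nu\|_\infty)\|T(d)\|_1-(\bar\rho-\|\nu\|_\infty)V(x).
$$

Apply (10), with $T=0$ for SQP and $\|T(d)\|_1\le C_q\|d\|^2$ for SQCQP. ∎

## 5 A Counterexample to the Uncorrected Statement

### 5.1 Problem and Parameters

Take $n=N=1$ and consider

$$
\min_x\ \tfrac12(1+x)^2\quad\text{s.t.}\quad x\le0 .
$$

The only KKT point is $x=-1$, $\mu=0$. Use rule (D) with

$$
\sigma=\tfrac14,\qquad\beta=\tfrac1{10},\qquad\rho_0=9,\qquad\gamma_\rho=2,\qquad B^0=G^0=1,\qquad\mu^0=0 .
$$

Let $\pi_k=\prod_{j>k}(1-\beta^j)$, and start at $x^0=1/\pi_0-1$. Note that

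$$
\beta^{k+1}\le1-\pi_k\le\sum_{j>k}\beta^j=\beta^k/9.\tag{13}
$$

### 5.2 Results and Discussion

**Proposition 5.1 (Convergence to a non-KKT point).** *This run satisfies every hypothesis of [7, Theorem 4.4], but $x^k\downarrow0$ and $\|R^k\|>1$ for all $k$.*

*Proof.* We show by induction that

$$
x^k=1/\pi_k-1,\qquad B^k=G^k=1,\qquad\mu^k=0,\qquad\rho_k=9.
$$

Put $u=1+x^k$. By (13), $1<u\le9/8$. The gradient is exact because $N=1$, and SQP is selected because the constraint is affine. The subproblem gives $d^k=-u$ and $\mu^{k+1}=0$, since $x^k+d^k=-1<0$. As $x^k>0$, rule (D) gives $D_k=-u^2-9u<0$. Neither penalty update is triggered.

For $0<\alpha\le1$,

$$
\Phi(x^k+\alpha d^k)-\Phi(x^k)=-\alpha u^2\big(1-\tfrac\alpha2\big)-9\min\{\alpha u,x^k\}.
$$

Divide by $\alpha u$ and use $x^k/u=1-\pi_k$. Then (4) becomes

$$
u\Big(\frac34-\frac\alpha2\Big)+9\min\Big\{1,\frac{1-\pi_k}{\alpha}\Big\}-\frac94\ \ge\ 0.
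$$

For $\alpha\ge\beta^k$, (13) bounds the left-hand side by $\frac{27}{32}+1-\frac94<0$. For $\alpha=\beta^{k+1}$, the minimum equals $1$ and the left-hand side is positive. Therefore $\alpha_k=\beta^{k+1}$ and

$$
1+x^{k+1}=(1-\beta^{k+1})/\pi_k=1/\pi_{k+1}.
$$

Both gradient differences used by BFGS equal $x^{k+1}-x^k$. So $B^{k+1}=G^{k+1}=1$, whether the updates are applied or skipped. This completes the induction. Consequently $x^k\downarrow0$, while the first block of $R^k$ is $1+x^k>1$.

It remains to check the hypotheses of [7].

- Smoothness holds on $\mathbb R$ with $L_F=1$ and $M_c=1/10$. Sampling is trivially unbiased, the matrices equal $1$, and the iterates lie in $[0,1/8]$.
- The constraint gradient is $1$, so linear independence holds. The two subproblems coincide. Their active-set KKT matrices, $(1)$ and $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, are constant and invertible, which gives uniform strong regularity.
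- The multipliers are constant, so multiplier consistency ($\nu^{k+1}-\nu^k\to0$) holds. The Lagrangian Hessian is $1$, so the second-order inequality holds in every nonzero direction.
- The penalty is constant and $\kappa_Q=13/40>0$. The bound $D_k\le-|d^k|^2-9V(x^k)$ implies (12). Condition (7) holds because $e^k=0$. ∎

The example locates the error in the original proof. The remainder estimate of [7, Lemma 4.3] is valid on an interval of step lengths that depends on $k$, whereas [7, Lemma 4.9] uses it on a fixed interval. Here

$$
\Phi(x^k+\alpha d^k)-\Phi(x^k)-\alpha D_k=\tfrac12\alpha^2u^2+9(\alpha u-x^k)^+,
$$

which is not $O(\alpha^2)$ uniformly in $k$. In agreement with Theorem 4.2, $\Gamma_k=1$ for all $k$. Under rule (L), the first unit step is accepted and solves the problem.

## 6 Conclusions

Global KKT convergence of AVR-SS(QC)QP follows from a telescoping sum, a triangle inequality for the SPIDER error, and one rejected Armijo step. With the linearized rule (L), the full conclusion of [7, Theorem 4.4] holds for arbitrary mini-batches, and the residuals are square summable. With the original rule (D) and the original hypotheses, it holds exactly when the linearization gap tends to zero, and this can fail.

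The counterexample uses a specially chosen starting point and $\sigma>\beta$, both of which the original theorem allows. It does not bear on the experiments in [7], where $\sigma<\beta$. We leave open whether a restriction on the parameters alone forces the gap to vanish under rule (D).
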